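\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}{\mathrm{IP}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\ig}{\mathrm{IG}}
\newcommand{\clp}{\mathrm{CLP}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cM}{\mathcal{M}}

\title{Connectivity preserving reductions:\\
integrality gap at most $11/7+\varepsilon$ for $(1,\varepsilon)$-restricted assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the configuration LP of the restricted assignment problem. We prove that if it is feasible for makespan $T$, then there is a schedule of makespan at most $\frac{11}{7}T+q$, where $q$ is the second largest distinct processing time. In particular, the integrality gap is at most $\frac{11}{7}+\varepsilon$ when every job has size $1$ or size at most $\varepsilon$. For the two sizes $1$ and $\varepsilon$ with $\varepsilon$ small, the constant has been $\frac53$ since Svensson's work of 2011, and it cannot be pushed below $\frac32$. The proof is not algorithmic.

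We use a chain of reductions that ends at instances in which every small job has at most two eligible machines. The reductions do not need half-integral LP solutions, which need not exist even for two job sizes. What they preserve is a bound on the homological connectivity of a simplicial complex. The final instances are handled by a Laplacian whose weights are integrals of a log-supermodular density.
\end{abstract}

\section{Introduction}

An instance $P$ of the \emph{restricted assignment problem} consists of machines and jobs. Job $j$ has a processing time (or size) $p_j$ and a set $\cM_j$ of eligible machines. The least makespan of an assignment is denoted by $\ip(P)$. A \emph{configuration} of machine $i$ for the target $T$ is a set of jobs eligible on $i$ with total size at most $T$. The \emph{configuration LP} $\clp(P,T)$ of Bansal and Sviridenko \cite{BS} asks for weights $w_{i,C}\ge 0$ on the configurations such that
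\[
\sum_C w_{i,C}=1 \ \text{ for each machine } i,
\qquad
\sum_i\sum_{C\ni j} w_{i,C}=1 \ \text{ for each job } j .
\]
We write $\lp(P)$ for the least feasible target and $\ig(P)=\ip(P)/\lp(P)$ for the integrality gap.

The rounding of Lenstra, Shmoys and Tardos \cite{LST} gives $\ig(P)\le 2$. Svensson \cite{Sve} lowered this to $\frac{33}{17}$, and Jansen and Rohwedder \cite{JR} to $\frac{11}{6}$. The rounding of \cite{LST} is at its worst when a job of size close to $T$ lands on a machine filled with tiny jobs. For this reason the \emph{$(1,\varepsilon)$ case}, with only the two sizes $1$ and $\varepsilon$, has become the standard test case. Svensson bounded its gap by $\frac53+\varepsilon$, and Jansen, Land and Maack \cite{JLM} removed the term $\varepsilon$. Polynomial algorithms with ratio below $2$ are due to Chakrabarty, Khanna and Li \cite{CKL} and Annamalai \cite{Ann}. To our knowledge, the constant $\frac53$ has not been improved for small $\varepsilon$.

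Encz, Mastrolilli and Vercesi \cite{EMV} recently suggested studying such gaps through chains of reductions that lead to ever more structured instances. They showed that the gap is $1$ when there is a single job size. They also conjectured that $\clp(P,\lp(P))$ always has a half-integral solution, which would reduce the problem to jobs with at most two eligible machines.

\bigskip

We prove that $\ip(P)\le\frac{11}{7}\lp(P)+q$, where $q$ is the second largest distinct size (Theorem~\ref{thm:main}). This replaces Svensson's $\frac53+\varepsilon$ by $\frac{11}{7}+\varepsilon$, and it improves on \cite{JLM} for $\varepsilon<\frac{2}{21}$. The small jobs may have any number of different sizes. As $\varepsilon\to 0$, the result removes more than half of the distance to the lower bound $\frac32$. We do not determine the exact value.

The half-integrality conjecture fails already for two sizes (Proposition~\ref{prop:lower}). We can still reduce to small jobs with at most two eligible machines, by changing what the reductions preserve. The sets of machines that can receive large jobs simultaneously form a simplicial complex, and it is enough to show that this complex is highly connected. This property is flexible enough to let us delete jobs and enlarge machines. Such steps make scheduling easier, so they need not preserve the integrality gap itself.

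The use of connectivity goes back to the topological Hall theorem of Aharoni and Haxell \cite{AH} and Meshulam \cite{Mes1}. Haxell and Szab\'o \cite{HS} applied it to the configuration LP of the Santa Claus problem; see also Boehmer and Huang \cite{BH}. Our reductions are a continuous analogue of Meshulam's edge deletion argument \cite{Mes2}. Our last step is an instance of Garland's method \cite{Gar}, which Aharoni, Berger and Meshulam \cite{ABM} used to turn fractional solutions into connectivity bounds for flag complexes. Our complexes are not flag, and the main new ingredient is a choice of face weights that suits them.

The paper is arranged as follows. Section~\ref{sec:red} introduces the complexes and the two kinds of reduction. Section~\ref{sec:main} states the results and outlines the chain. Section~\ref{sec:concl} lists open problems. Complete proofs are in Appendices \ref{app:red}, \ref{app:final} and \ref{app:sched}.

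\section{Connectivity preserving reductions}\label{sec:red}

Throughout, $\beta\in[0,\frac37)$ is fixed, and
\[
\alpha:=\tfrac47,\qquad a:=\alpha+\beta<1 .
\]
In the application the target is $1$ and the large jobs have size $1-\beta$. Then $a$ is the room next to a large job in a schedule of makespan $1+\alpha$. The following definition describes the small jobs, which we treat as divisible. We write $y(X)=\sum_{i\in X}y_i$ and $t^+=\max\{t,0\}$.

\begin{definition}[Fluid instance]
A \emph{fluid instance} $I$ consists of a finite set $M$ of machines, a subset $W\subseteq M$, masses $y\in[0,1]^M$, a capacity $B\ge 1+\alpha$, and finitely many jobs. Job $j$ has a volume $p_j\ge0$, a non-empty list $L_j\subseteq M$, and numbers $x_{ji}\ge 0$ that vanish for $i\notin L_j$ and satisfy $\sum_i x_{ji}\le1$. With $f_i:=1-y_i$, we require for every $i\in M$ that
\begin{align}
\textstyle\sum_j p_jx_{ji}&\le f_i+\beta y_i, \label{eq:L1}\\
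\textstyle\sum_j p_j(x_{ji}-f_i)^+&\le \beta y_i. \label{eq:L2}
\end{align}
The \emph{debt} of job $j$ is $p_j(1-\sum_i x_{ji})$, and $\Delta(I)$ is the total debt. The \emph{value} of $I$ is
\[
\val(I):=y(W)-\Delta(I)/\alpha .
\]
\end{definition}

For $X\subseteq M$, let $\vol(X)$ be the total volume of the jobs with $L_j\subseteq X$. If the machines of $\sigma\subseteq W$ receive large jobs, the room left in $X$ is
\[
r_\sigma(X):=a|X\cap\sigma|+B|X\setminus\sigma|-\vol(X).
\]
This function is submodular in $X$ and non-increasing in $\sigma$. Hence
\[
K(I):=\{\sigma\subseteq W:\ r_\sigma(X)>0 \text{ for all non-empty } X\subseteq M\}
\]
is a simplicial complex. The \emph{connectivity} $\eta(K)$ of a complex $K$ is the least $k\ge0$ with $\tilde H_{k-1}(K;\R)\ne0$, and it is $\infty$ if there is no such $k$. Thus $\eta(\{\emptyset\})=0$, while cones and the complex with no faces have $\eta=\infty$.

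\begin{definition}[Connectivity preserving reduction]
A fluid instance $I$ is \emph{good} if $\eta(K(I))\ge\val(I)$. It is \emph{critical} if it is not good, but all fluid instances with fewer machines are. For classes $S\supseteq S'$ of fluid instances, we write $S\to S'$ if every critical instance in $S$ can be turned into a critical instance in $S'$.
\end{definition}

Call $X\subseteq M$ \emph{heavy} if $|X|\ge2$ and $y(X)\ge1-7\beta$. Both of our reductions come from the next lemma, which is proved in Appendix~\ref{app:red}.

\begin{lemma}\label{lem:deform}
Let $I_0$ and $I_1$ be fluid instances with the same $M$, $W$ and $y$, both of value at least $\nu$. Suppose that their room functions satisfy $r^0_\sigma(X)\le r^1_\sigma(X)$ for all $\sigma$ and $X$, and that all fluid instances with fewer machines are good.
\begin{enumerate}
\item We have $\eta(K(I_1))\ge\min\{\eta(K(I_0)),\nu\}$.
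\item If $r^0_\sigma(X)=r^1_\sigma(X)$ whenever $X\subseteq\sigma$ and $X$ is not heavy, then also $\eta(K(I_0))\ge\min\{\eta(K(I_1)),\nu\}$.
\end{enumerate}
\end{lemma}

So, as long as its value does not drop, a critical instance may always be made harder. It may also be made easier on heavy sets and on machines without a large job.

\section{Restricted assignment via the configuration LP}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $P$ be an instance of the restricted assignment problem, and let $q$ be its second largest distinct processing time, with $q=0$ if there is none. Then
\[
\ip(P)\le\tfrac{11}{7}\,\lp(P)+q .
\]
\end{theorem}

The value $\lp(P)$ is at least the largest size, and it can be approximated within any fixed factor $1+\delta$ in polynomial time \cite{BS}. This gives the following consequence.

\begin{corollary}
If every job has size $1$ or size at most $\varepsilon<1$, and some job has size $1$, then $\ig(P)\le\frac{11}{7}+\varepsilon$. For every fixed $\delta>0$, the optimal makespan of such instances can be estimated within a factor $\frac{11}{7}+\varepsilon+\delta$ in polynomial time.
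\end{corollary}

An LP solution gives a fluid instance without debt, in which $y_i$ is the weight of the large jobs on machine $i$. The topological Hall theorem then places the large jobs (Appendix~\ref{app:sched}), provided that we know the following.

\begin{theorem}\label{thm:good}
Every fluid instance is good.
\end{theorem}

The first reduction (Lemma~\ref{lem:red1}) deletes the jobs with heavy lists and makes $B$ so large that only machines with large jobs can overflow. The second (Lemma~\ref{lem:red2}) cuts each remaining job into pieces with at most two machines. We are left with a weighted graph, and the faces of $K(I)$ are the subsets of $W$ that induce no subgraph of density $a$ or more. For these complexes we show that a weighted Laplacian is positive definite (Lemma~\ref{lem:final}). Table~\ref{tab:chain} summarizes the chain.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
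\hline
Subset & Defining property & Reduction from $S_{i-1}$\\
\hline\hline
$S_0$ & All fluid instances & --\\
\hline
$S_1$ & $B>\vol(M)$ and no list is heavy & Deleting jobs, raising $B$\\
\hline
$S_2$ & Every job is a loop or an edge & Splitting jobs\\
\hline
\end{tabular}
\caption{The chain behind Theorem~\ref{thm:good}. Instances of $S_2$ are shown to be good directly.}
\label{tab:chain}
\end{table}

A simple family shows that the constant in Theorem~\ref{thm:main} cannot be less than $\frac32$. It also rules out the half-integral solutions conjectured in \cite{EMV}.

\begin{proposition}\label{prop:lower}
For every integer $k\ge3$ there is an instance $P$ with sizes $1$ and $k$ such that $\lp(P)=k$, $\ip(P)\ge k+\lfloor k/2\rfloor$, and $\clp(P,k)$ has no half-integral solution.
\end{proposition}

\section{Conclusion and open problems}\label{sec:concl}

When there is one large size and the other sizes tend to zero, the worst-case gap of the configuration LP has a limit in $[\frac32,\frac{11}{7}]$. For $\beta=0$, the count in Lemma~\ref{lem:count} works for every $\alpha\in[\frac12,1)$. In that case only the analysis of the final class needs $\alpha=\frac47$. This suggests that the lower end of the interval is the truth.

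\begin{conjecture}
Every instance satisfies $\ip(P)\le\frac32\lp(P)+q$, where $q$ is its second largest distinct processing time.
\end{conjecture}

Two further questions remain. Can the schedule of Theorem~\ref{thm:main} be found in polynomial time? And can the method treat the small jobs as indivisible? We round them only at the end, at the cost of $q$, so our bound does not improve the worst case over arbitrary sizes.

\appendix

\section{The reductions}\label{app:red}

For a fluid instance $I$ and $X\subseteq M$, the \emph{contraction} $I/X$ is obtained by deleting the jobs with $L_j\subseteq X$ and removing $X$ from $M$, from $W$ and from all other lists. It is again a fluid instance. Its volume function is $Y\mapsto\vol(X\cup Y)-\vol(X)$.

\begin{lemma}\label{lem:count}
Suppose that $r_\sigma(X)=0$, and let $e=|X\cap\sigma|$. Then $e+\val(I/X)\ge\val(I)$. If moreover $X\not\subseteq\sigma$ or $X$ is heavy, then $e+\val(I/X)\ge\val(I)+1$.
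\end{lemma}

\begin{proof}
Let $h=|X\setminus\sigma|$, so that $\vol(X)=ae+Bh$. By \eqref{eq:L1},
\[
\Delta(I/X)-\Delta(I)=\sum_{i\in X}\sum_jp_jx_{ji}-\vol(X)\le e+h-(1-\beta)y(X)-ae-Bh .
\]
Put $\kappa=(1-a)/\alpha=(3-7\beta)/4\in(0,1)$. Since $B-1\ge\alpha$,
\[
\val(I)-\val(I/X)\le y(X)+\frac{\Delta(I/X)-\Delta(I)}{\alpha}\le\kappa\,(e-y(X))-h .
\]
The right-hand side is at most $e$, and it is at most $e-1$ if $h\ge1$. If $h=0$ and $X$ is heavy, then $e\ge2$ and it is at most $\kappa(e-2)+\kappa(1+7\beta)$. This is at most $e-1$, because $(3-7\beta)(1+7\beta)\le4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deform}]
Write $K_0=K(I_0)\subseteq K_1=K(I_1)$. For $\lambda\in[0,1]$, let $I_\lambda$ contain the jobs of $I_0$ with volumes multiplied by $1-\lambda$ and the jobs of $I_1$ with volumes multiplied by $\lambda$. Interpolate $B$ linearly as well. Then $I_\lambda$ is a fluid instance of value at least $\nu$. Its room function $r^\lambda=(1-\lambda)r^0+\lambda r^1$ is non-decreasing in $\lambda$.

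We give each $\sigma\in K_1\setminus K_0$ a label $(\lambda,X,E)$. Let $\lambda\in[0,1)$ be the largest parameter with $\min_{Y\ne\emptyset}r^\lambda_\sigma(Y)=0$. The function $r^\lambda_\sigma$ is non-negative and submodular, so its zeros are closed under union. Let $X\neq\emptyset$ be its largest zero, and let $E=\sigma\cap X$.

Order the labels lexicographically by $(\lambda,|X|,|E|)$, breaking ties arbitrarily. Suppose that $\sigma'\subseteq\sigma$ lies outside $K_0$ and has label $(\lambda',X',E')$. Then $\lambda'\le\lambda$. If $\lambda'=\lambda$, then $0\le r^\lambda_\sigma\le r^\lambda_{\sigma'}$, so $X'\subseteq X$ and $E'\subseteq E$. Hence adding the faces to $K_0$ one label at a time gives a filtration of $K_1$ by subcomplexes.

Fix the label $(\lambda,X,E)$ of some face $\sigma_0$. We claim that the faces with this label are exactly the sets $E\cup\tau$ with $\tau\in K(I_\lambda/X)$. Let $\sigma=E\cup\tau$ with $\tau\subseteq W\setminus X$. On subsets of $X$, the room functions of $\sigma$ and $\sigma_0$ agree for every parameter. In particular $r^\lambda_\sigma(X)=0$. So for $Y\subseteq M\setminus X$, the number $r^\lambda_\sigma(X\cup Y)$ is the room of $Y$ with respect to $\tau$ in $I_\lambda/X$.

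If $\sigma$ has the given label, this number is positive for $Y\ne\emptyset$ by the maximality of $X$. Thus $\tau\in K(I_\lambda/X)$. Conversely, let $\tau\in K(I_\lambda/X)$. For every $Y\not\subseteq X$, submodularity gives
\[
r^\lambda_\sigma(Y)\ge r^\lambda_\sigma(Y\cup X)+r^\lambda_\sigma(Y\cap X)>0 ,
\]
and this room stays positive for larger parameters. The subsets of $X$ behave as they do for $\sigma_0$. So $\sigma\in K_1\setminus K_0$, and $\sigma$ has the same label as $\sigma_0$. This proves the claim.

Consequently, each quotient of the filtration has the augmented chain complex of some $K(I_\lambda/X)$, shifted by $|E|$. The instance $I_\lambda/X$ is good, so the homology of this quotient in dimension $k-1$ vanishes for $k<|E|+\val(I_\lambda/X)$. By Lemma~\ref{lem:count}, $H_{k-1}(K_1,K_0)=0$ for $k<\nu$.

Every label satisfies $r^0_{\sigma_0}(X)\le0<r^1_{\sigma_0}(X)$. Under the hypothesis of part~2, it follows that $X\not\subseteq\sigma_0$ or $X$ is heavy. Lemma~\ref{lem:count} then gives $H_{k}(K_1,K_0)=0$ for $k<\nu$ as well. Both parts now follow from the exact sequence
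\[
H_k(K_1,K_0)\to\tilde H_{k-1}(K_0)\to\tilde H_{k-1}(K_1)\to H_{k-1}(K_1,K_0).\qedhere
\]
\end{proof}

Let $S_0$ be the class of all fluid instances. Let $S_1\subseteq S_0$ consist of those in which $B>\vol(M)$ and no list is heavy.

\begin{lemma}\label{lem:red1}
$S_0\to S_1$.
\end{lemma}

\begin{proof}
Let $I_0$ be critical. Obtain $I_1\in S_1$ by increasing $B$ by $\vol(M)$ and deleting all jobs with heavy lists. Debts are non-negative, so $\val(I_1)\ge\val(I_0)$. Supersets of heavy sets are heavy, so part~2 of Lemma~\ref{lem:deform} applies with $\nu=\val(I_0)$. If $I_1$ were good, then $I_0$ would be good too.
\end{proof}

A job is a \emph{loop} if its list has one element. Job $j$ is an \emph{edge} if its list has two elements, and they can be named $u$ and $v$ so that
\begin{equation}\label{eq:edge}
x_{ju}=f_u,\qquad x_{jv}=y_u .
\end{equation}
Let $S_2\subseteq S_1$ consist of the instances in which every job is a loop or an edge.

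\begin{lemma}\label{lem:red2}
$S_1\to S_2$.
\end{lemma}

\begin{proof}
Let $I_1\in S_1$ be critical, and let $j$ be a job with $|L_j|\ge2$. Consider the polytope of all $z\in\R_{\ge0}^{L_j}$ such that $\sum_iz_i\le1$, $z_i\le f_i$ whenever $x_{ji}\le f_i$, and $z_i\ge f_i$ whenever $x_{ji}>f_i$. At a vertex, either every coordinate $z_i$ lies in $\{0,f_i\}$, or all but one do and $\sum_i z_i=1$.

Since $L_j$ is not heavy, $f_u+f_v>1$ for distinct $u,v\in L_j$. So at most one coordinate satisfies $z_i\ge f_i$. A vertex therefore has at most two non-zero coordinates, and if it has two, they are as in \eqref{eq:edge}.

Write $(x_{ji})_{i\in L_j}$ as a convex combination $\sum_l\mu_lz^l$ of vertices. Replace $j$ by one job for each $l$, with volume $\mu_lp_j$ and vector $z^l$. Its list is the support of $z^l$, or any one machine of $L_j$ if $z^l=0$. The functions $z_i$ and $(z_i-f_i)^+$ are affine on the polytope. Hence the total debt and the left-hand sides of \eqref{eq:L1} and \eqref{eq:L2} do not change.

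Doing this for every such $j$ gives $I_0\in S_2$ with $\val(I_0)=\val(I_1)$. Lists have only become shorter, so $r^0\le r^1$. By part~1 of Lemma~\ref{lem:deform}, $I_0$ is not good.
\end{proof}

\section{The final class}\label{app:final}

\begin{lemma}\label{lem:final}
Every instance in $S_2$ is good.
\end{lemma}

Fix $I\in S_2$ and let $K=K(I)$. Let $\ell_u$ be the total volume of the loops at $u$, and let $m_{uv}$ be that of the edges with list $\{u,v\}$. Put $r(X)=a|X|-\vol(X)$. Since $B>\vol(M)$, a set $\sigma\subseteq W$ is a face if and only if $r(X)>0$ for all non-empty $X\subseteq\sigma$. We abbreviate $\sigma\cup\{v\}$ and $\sigma\setminus\{u\}$ to $\sigma+v$ and $\sigma-u$.

If some vertex of $K$ lies on no edge, then $K$ is a cone and we are done. We assume the contrary. As no list is heavy,
\begin{equation}\label{eq:light}
f_u>7\beta\quad\text{for every vertex $u$ of $K$.}
\end{equation}

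\subsection{Weights on the faces}

For $\sigma\in K$ and $t\in\R_{\ge0}^\sigma$, let
\[
F_\sigma(t):=a\sum_{u\in\sigma}t_u-\sum_{j:\,L_j\subseteq\sigma}p_j\min_{u\in L_j}t_u=\int_0^\infty r(\{u:t_u>\xi\})\,d\xi .
\]
The second expression shows that $F_\sigma(t)$ is at least a positive multiple of $\max_ut_u$. We may thus define
\[
Z(\sigma):=\int_{\R_{\ge0}^\sigma}e^{-F_\sigma(t)}\,dt,
\qquad
s_u(\sigma):=\frac{Z(\sigma-u)}{Z(\sigma)}>0\quad(u\in\sigma),
\]
with $Z(\emptyset)=1$. Part (i) of the next lemma says that the numbers $s_u(\sigma)$ divide the room of $\sigma$ among its machines. This division is the proportional value of Ortmann \cite{Ort}, and integrals of the same kind appear in \cite{Pan}.

We use the FKG inequality \cite{FKG} in its continuous form \cite{KR}: if a probability density on $\R_{\ge0}^n$ has a supermodular logarithm, then $\mathbb E[gh]\ge\mathbb E[g]\,\mathbb E[h]$ for all non-negative, non-decreasing functions $g$ and $h$.

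\begin{lemma}\label{lem:Z}
Let $\sigma\in K$.
\begin{enumerate}
\item[(i)] For $X\subseteq\sigma$ we have $\sum_{u\in X}s_u(\sigma)\le r(X)$, with equality for $X=\sigma$.
\item[(ii)] If $u\in\sigma$, $v\notin\sigma$ and $\sigma+v\in K$, then $s_u(\sigma+v)\le\bigl(1-\frac{m_{uv}}{2a}\bigr)s_u(\sigma)$.
\item[(iii)] If $u\in\sigma$ and $d$ is the total volume of the jobs with $u\in L_j\subseteq\sigma$, then $\frac{s_u(\sigma)}{2a}\le\frac{1}{2+d/a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Setting $t_u=0$ turns $F_\sigma$ into $F_{\sigma-u}$. Integrating over $t_u$ therefore gives $Z(\sigma-u)=\int(\partial_uF_\sigma)e^{-F_\sigma}$. Almost everywhere, $\partial_uF_\sigma$ equals $a$ minus the volume of those jobs with $L_j\subseteq\sigma$ whose minimum is attained at $u$. Hence $\sum_{u\in X}\partial_uF_\sigma\le r(X)$, with equality for $X=\sigma$.

(ii) Let $\tau=\sigma-u$, $\rho=\sigma+v$ and $m=m_{uv}$. Note that $m<2a$, since $\{u,v\}$ is a face. Let $G(t)=F_\rho(t)+m\min\{t_u,t_v\}$ and $Z_0=\int e^{-G}$. For $w\in\{u,v\}$, the function
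\[
g_w:=\int_0^\infty e^{F_\tau-F_{\tau+w}}\,dt_w
\]
is non-decreasing on $\R_{\ge0}^\tau$. The function $-F_\tau$ is supermodular, so the FKG inequality for the density $e^{-F_\tau}/Z(\tau)$ gives
\[
Z_0=Z(\tau)\,\mathbb E[g_ug_v]\ge Z(\tau)\,\mathbb E[g_u]\,\mathbb E[g_v]=\frac{Z(\tau+u)Z(\tau+v)}{Z(\tau)} .
\]
Next, $e^{-G}$ is a non-decreasing function times the density of independent exponential variables of rate $a$. Under that density, $\min\{t_u,t_v\}$ is exponential of rate $2a$. A second application of the FKG inequality yields
\[
Z(\rho)=\int e^{m\min\{t_u,t_v\}}e^{-G}\ge\frac{2a}{2a-m}\,Z_0 .
\]
The statement follows, because
\begin{equation}\label{eq:sym}
\frac{s_u(\rho)}{s_u(\tau+u)}=\frac{Z(\tau+u)Z(\tau+v)}{Z(\tau)Z(\rho)}=\frac{s_v(\rho)}{s_v(\tau+v)} .
\end{equation}

(iii) We have $s_u(\{u\})=a-\ell_u\le ae^{-\ell_u/(2a)}$. Add the other elements of $\sigma$ one at a time and apply (ii). This gives $s_u(\sigma)\le ae^{-d/(2a)}\le a/(1+\frac{d}{2a})$.
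\end{proof}

\subsection{The Laplacian}

For an edge $j$ with its machines named as in \eqref{eq:edge}, we have $y_u+y_v<1$. Put $\theta_{ju}=f_v$ and $\theta_{jv}=y_uy_v/f_v$. Then, for either order of the two machines $u,v$ of an edge $j$,
\begin{equation}\label{eq:theta}
\theta_{ju}\theta_{jv}=y_uy_v,\qquad \theta_{ju}=x_{ju}/f_u-y_v,\qquad y_v\le x_{ju}.
\end{equation}
When the face $\sigma$ is clear, we write $s_u=s_u(\sigma)$ and $\gamma_u=s_u/(2a)\in(0,\frac12]$. For $u\in\sigma$, let $\delta(u)$ be the set of edges from $u$ to $W\setminus\sigma$, and let $v(j)$ be the other machine of $j\in\delta(u)$. Define
\[
D(\sigma):=\sum_{v\in W\setminus\sigma}y_v(a-\ell_v)
+\sum_{u\in\sigma}\Bigl(y_us_u-\sum_{j\in\delta(u)}p_j\bigl((1-\gamma_u)y_{v(j)}+\gamma_u\theta_{ju}\bigr)\Bigr).
\]

\begin{lemma}\label{lem:lap}
If $D(\sigma)>0$ for every face $\sigma$ of size $k$, then $\tilde H_{k-1}(K;\R)=0$.
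\end{lemma}

\begin{proof}
Of $y$ and $\theta$ we use only that they are non-negative and that $\theta_{ju}\theta_{jv}\ge y_uy_v$ on every edge. Adding $\epsilon\le1$ to every $y_u$ and $\sqrt{3\epsilon}$ to every $\theta_{ju}$ preserves this, and it keeps each $D(\sigma)$ positive if $\epsilon$ is small. So we may assume that $y>0$.

Rescale the basis of the augmented chain complex by the factors $\bigl(\prod_{u\in\sigma}y_u/Z(\sigma)\bigr)^{1/2}$. The boundary matrix $\partial$ then has the entry $\pm\sqrt{y_us_u(\sigma)}$ in position $(\sigma-u,\sigma)$, with the usual signs. It suffices to show that $\Lambda=\partial^{\top}\partial+\partial\partial^{\top}$ is positive definite on the faces of size $k$. Set $s_v(\rho)=0$ for $\rho\notin K$. The diagonal entries are
\[
\Lambda_{\sigma\sigma}=\sum_{u\in\sigma}y_us_u(\sigma)+\sum_{v\in W\setminus\sigma}y_vs_v(\sigma+v).
\]
An off-diagonal entry can be non-zero only for two faces $\sigma$ and $\sigma'=\sigma-u+v$. Their intersection and their union contribute with opposite signs. By \eqref{eq:sym},
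\[
|\Lambda_{\sigma\sigma'}|=c_{uv}\sqrt{y_uy_v\,s_u(\sigma)s_v(\sigma')},
\qquad\text{where }
c_{uv}:=1-\frac{s_u(\sigma+v)}{s_u(\sigma)}=1-\frac{s_v(\sigma+v)}{s_v(\sigma')} .
\]
Let $\bar c_{uv}=(c_{uv}-\frac{m_{uv}}{2a})^+$, so that $c_{uv}\le\bar c_{uv}+\frac{m_{uv}}{2a}$. We apply the AM--GM inequality to these two parts with different weights. For any vector $\phi$,
\begin{align*}
2|\Lambda_{\sigma\sigma'}\phi_\sigma\phi_{\sigma'}|\le{}&\bar c_{uv}\bigl(y_vs_u(\sigma)\phi_\sigma^2+y_us_v(\sigma')\phi_{\sigma'}^2\bigr)\\
&+\sum_{j:\,L_j=\{u,v\}}\frac{p_j}{2a}\bigl(\theta_{ju}s_u(\sigma)\phi_\sigma^2+\theta_{jv}s_v(\sigma')\phi_{\sigma'}^2\bigr).
\end{align*}
Summing over all pairs, we get
\[
\phi^{\top}\Lambda\phi\ge\sum_\sigma\phi_\sigma^2\Bigl(\sum_{u\in\sigma}y_us_u+\sum_{v\in W\setminus\sigma}y_vR_v-\sum_{u\in\sigma}\sum_{j\in\delta(u)}p_j\gamma_u\theta_{ju}\Bigr),
\]
where
\[
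R_v:=s_v(\sigma+v)-\sum_{u\in\sigma:\ \sigma-u+v\in K}\bar c_{uv}s_u .
\]
The coefficient of $\phi_\sigma^2$ is at least $D(\sigma)$, provided that
\begin{equation}\label{eq:R}
R_v\ge a-\ell_v-\sum_{u\in\sigma}m_{uv}(1-\gamma_u).
\end{equation}
We verify \eqref{eq:R} in three cases.
\begin{enumerate}
\item Suppose that $\sigma+v\in K$. Every $u\in\sigma$ occurs in $R_v$, and Lemma~\ref{lem:Z}(ii) gives $\bar c_{uv}s_u=s_u-s_u(\sigma+v)-m_{uv}\gamma_u$. By Lemma~\ref{lem:Z}(i), $R_v=r(\sigma+v)-r(\sigma)+\sum_um_{uv}\gamma_u$. So \eqref{eq:R} holds with equality.

\item Suppose that $m_{uv}>2a$ for some $u\in\sigma$. Then $\{u,v\}\notin K$, so only this $u$ can occur in $R_v$, and it has $\bar c_{uv}=0$. Thus $R_v=0$. The right-hand side of \eqref{eq:R} is negative, as $\gamma_u\le\frac12$.

\item Otherwise there is $X\subseteq\sigma$ with $r(X+v)\le0$, and all $m_{uv}$ are at most $2a$. Only elements of $X$ can occur in $R_v$, and they have $c_{uv}=1$. Also $s_u-m_{uv}\gamma_u\ge0$ for all $u\in X$. By Lemma~\ref{lem:Z}(i),
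\[
R_v\ge-\sum_{u\in X}(s_u-m_{uv}\gamma_u)\ge r(X+v)-r(X)+\sum_{u\in X}m_{uv}\gamma_u .
\]
The last expression equals $a-\ell_v-\sum_{u\in X}m_{uv}(1-\gamma_u)$, which implies \eqref{eq:R}.\qedhere
\end{enumerate}
\end{proof}

\subsection{The contribution of one machine}

\begin{lemma}\label{lem:D}
Every face $\sigma$ satisfies $D(\sigma)\ge\alpha\,(\val(I)-|\sigma|)$.
\end{lemma}

\begin{proof}
For $v\in W\setminus\sigma$, let $\Delta_v$ be the debt of the loops at $v$. Each such loop $j$ has $y_v=(1-x_{jv})+(x_{jv}-f_v)$. So \eqref{eq:L2} gives $y_v\ell_v\le\Delta_v+\beta y_v$, that is,
\begin{equation}\label{eq:absent}
y_v(a-\ell_v)\ge\alpha y_v-\Delta_v .
\end{equation}

Now fix $u\in\sigma$, and drop the index $u$ from $y_u,f_u,s_u,\gamma_u$. Put
\[
A_u:=\sum_{j:\,L_j\subseteq\sigma}p_jx_{ju},\qquad \omega:=1-2\gamma+\gamma/f .
\]
By \eqref{eq:theta}, every $j\in\delta(u)$ has $(1-\gamma)y_{v(j)}+\gamma\theta_{ju}\le\omega x_{ju}$. By \eqref{eq:L1}, the term of $u$ in $D(\sigma)$ is therefore at least $\alpha y-C_u$, where
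\[
C_u:=y(\alpha-s)+\omega\,(f+\beta y-A_u).
\]
We claim that
\begin{equation}\label{eq:present}
C_u+\tfrac34A_u\le\alpha+\tfrac34(a-s).
\end{equation}

Let $d$ be as in Lemma~\ref{lem:Z}(iii), and let $z=\min\{1,d,A_u/f\}$. Constraints \eqref{eq:L1} and \eqref{eq:L2} give $A_u\le f+\beta y$ and $A_u\le fd+\beta y$. Hence $fz\le A_u\le fz+\beta y$. Moreover $\omega f=f(1-\gamma)+y\gamma$, and \eqref{eq:light} gives $\omega\beta\le(1-\gamma)/7$. Therefore
\[
C_u+\tfrac34A_u\le f\Bigl[(1-z)(1-\gamma)+\tfrac34z\Bigr]+y\Bigl[\alpha-s+\gamma+\tfrac{1-\gamma}{7}+\tfrac34\beta\Bigr].
\]
Since $f+y=1$, it suffices to bound each bracket by $\alpha+\frac34(a-s)$.

For the second bracket, the required inequality is $\frac{1+6\gamma}{7}\le\frac37+\frac s4$. It holds because $\frac s4=\frac{a\gamma}{2}\ge\frac{2\gamma}{7}$ and $\gamma\le\frac12$.

For the first bracket, substitute $s=2a\gamma$ and $a=\frac47+\beta$. The required inequality becomes
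\[
\gamma\,\bigl(4z-\tfrac47+6\beta\bigr)\le z+3\beta .
\]
Lemma~\ref{lem:Z}(iii) gives $\gamma\le1/(2+z/a)$, so it is enough to show that $2z-\frac47\le z(z+3\beta)/a$. Since $z\le1\le3\alpha$, we have $(z+3\beta)/(\alpha+\beta)\ge z/\alpha=\frac74z$. Finally,
\[
\tfrac74z^2-2z+\tfrac47=\tfrac74\bigl(z-\tfrac47\bigr)^2\ge0 .
\]
This proves \eqref{eq:present}.

By Lemma~\ref{lem:Z}(i), $\sum_{u\in\sigma}(a-s_u)=\vol(\sigma)$. So $\sum_{u\in\sigma}(a-s_u-A_u)$ is the debt $\Delta_\sigma$ of the jobs with $L_j\subseteq\sigma$. Adding up \eqref{eq:absent} and \eqref{eq:present}, we obtain
\[
D(\sigma)\ge\alpha\,y(W)-\alpha|\sigma|-\tfrac34\Delta_\sigma-\sum_{v\in W\setminus\sigma}\Delta_v\ge\alpha\,y(W)-\alpha|\sigma|-\Delta(I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:final}]
By Lemmas \ref{lem:lap} and \ref{lem:D}, $\tilde H_{k-1}(K;\R)=0$ for all $k<\val(I)$.
\end{proof}

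\begin{proof}[Proof of Theorem~\ref{thm:good}]
If some fluid instance is not good, then there is a critical one. By Lemmas \ref{lem:red1} and \ref{lem:red2}, there is a critical instance in $S_2$. This contradicts Lemma~\ref{lem:final}.
\end{proof}

\section{The integrality gap}\label{app:sched}

\subsection{The upper bound}

We write $K[U]$ for the subcomplex of $K$ induced on $U$. We use two known results.
\begin{itemize}
\item \emph{Topological Hall theorem} (\cite{AH,Mes1}; see \cite{ABM} for real homology). Let $K$ be a complex with $\emptyset\in K$ whose ground set is partitioned into $V_1,\dots,V_n$. If $\eta(K[\bigcup_{j\in J}V_j])\ge|J|$ for every non-empty $J\subseteq\{1,\dots,n\}$, then some face meets every $V_j$ in exactly one element.
\item \emph{Rounding theorem} \cite{LST}. A fractional assignment of jobs of size at most $p$ to eligible machines can be turned into an integral one so that the load of each machine grows by at most $p$.
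\end{itemize}

Several large jobs may compete for one machine, so we need to duplicate vertices. Say that a vector $y$ with entries in $[0,1]$ \emph{fits} a complex $K$ if $\eta(K[U])\ge y(U)$ for every subset $U$ of the ground set. To \emph{split} an element $v$ means to replace it by two copies whose non-negative masses add up to $y_v$. Either copy may take the place of $v$ in a face, but no face contains both.

\begin{lemma}\label{lem:split}
If $y$ fits $K$, then this remains true after splitting an element.
\end{lemma}

\begin{proof}
Only sets $U'$ containing both copies of $v$ need attention, and we may assume that $\{v\}\in K$. Let $U$ be the corresponding set before the split, and let $N$ be the link of $v$ in $K[U]$. The complex $K[U]$ arises from $K[U-v]$ by attaching a cone over $N$. So the Mayer--Vietoris sequence gives
\[
\eta(N)\ge\min\{\eta(K[U])-1,\ \eta(K[U-v])\}\ge y(U)-1 .
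\]
The complex induced on $U'$ arises from $K[U]$ by attaching a second cone over $N$. By the same sequence, its connectivity is at least $\min\{\eta(K[U]),\eta(N)+1\}\ge y(U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a solution of $\clp(P,\lp(P))$, and rescale so that the target is $1$. Let $b\le1$ be the largest size. If $b\le\frac47$, the rounding theorem gives makespan at most $\frac{11}{7}$. Otherwise put $\beta=1-b\in[0,\frac37)$. Call the jobs of size $b$ large and the others small. Every configuration contains at most one large job.

Let $x_{ji}$ be the total weight of the configurations of machine $i$ that contain $j$, and let $y_i=\sum_{j\text{ large}}x_{ji}\le1$. The configurations of $i$ with a large job have total weight $y_i$, and each holds small jobs of total size at most $\beta$. The other configurations have total weight $f_i$. This gives \eqref{eq:L1} for the small jobs. It also gives \eqref{eq:L2}, since a small job $j$ has weight at least $x_{ji}-f_i$ in the configurations of the first kind.

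So for every set $W$ of machines, the small jobs with lists $\cM_j$ and with $B=1+\alpha$ form a fluid instance without debt. Let $K$ be its complex for $W=M$. Its complex for a general $W$ is then $K[W]$. We have $\emptyset\in K$, because $\vol(X)\le|X|$ by \eqref{eq:L1}. By Theorem~\ref{thm:good}, $y$ fits $K$.

Split each machine $i$ into copies $(j,i)$ of mass $x_{ji}$, one for each large job $j$ with $x_{ji}>0$, and drop the machines with $y_i=0$ from the ground set. Let $V_j$ be the set of copies belonging to $j$; it has mass $1$. By Lemma~\ref{lem:split}, the topological Hall theorem applies. It assigns the large jobs to distinct eligible machines that form a face $\sigma\in K$.

Since $r_\sigma(X)\ge0$ for all $X$, the max-flow min-cut theorem gives a fractional assignment of the small jobs with load at most $a$ on the machines of $\sigma$ and at most $1+\alpha$ on the others. Rounding it adds at most $q$ to each load. As $b+a=1+\alpha=\frac{11}{7}$, the theorem follows.
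\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Take machines $h_i$ and $g_{il}$ for $1\le i,l\le k$. One job of size $k$ is eligible on $h_1,\dots,h_k$. For each $i$, one job of size $k$ is eligible on $g_{i1},\dots,g_{ik}$. For each pair $(i,l)$, there are $k-1$ unit jobs eligible on $g_{il}$ and $h_i$.

On every machine, give weight $\frac1k$ to the configuration consisting of its large job. On $g_{il}$, give the remaining weight to the set of its unit jobs. On $h_i$, spread the remaining weight uniformly over the $k$-subsets of its $k(k-1)$ unit jobs, so that each of these jobs gets weight $\frac1k$ there. Hence $\lp(P)=k$.

In every schedule, some $h_i$ receives a large job, and so does some $g_{il}$ with the same $i$. One of the two also receives at least $\lceil (k-1)/2\rceil=\lfloor k/2\rfloor$ unit jobs.

Finally, consider any solution of $\clp(P,k)$. If the large job has weight $y$ on $g_{il}$, then each unit job of $g_{il}$ has weight at least $y$ on $h_i$. Summing over $l$, machine $h_i$ carries unit jobs of total weight at least $k-1$. So the large job has weight at most $\frac1k$ on each $h_i$. These $k$ weights add up to $1$, so they all equal $\frac1k\notin\{0,\frac12,1\}$.
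\end{proof}

\end{document}
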